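# Mind the Ratios: The Inductive Bias of VAEs Has Arithmetic Resonances

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAEs) favor decoders with orthogonal Jacobian columns: at high decoder precision $\gamma^2$, the gap between the evidence lower bound (ELBO) and the log-likelihood approaches the contrast of independent mechanism analysis (IMA). This says which way the ELBO pulls, but not how hard. We ask how sharply the ELBO is peaked at the true factors, and answer this for Gaussian data with unrestricted nonlinear encoders and decoders. We first block-diagonalize the second variation of the ELBO exactly. Its curvature turns out to depend on the arithmetic of the covariance eigenvalues. It has order $\gamma^{-2}$ if two of them have a rational ratio, equals $\gamma^{-6/5+o(1)}$ for almost every spectrum, and always tends to zero, although it stays bounded below among linear decoders. We then determine how global ELBO maximizers respond to small perturbations of the data. For almost every spectrum, the decoder amplifies such perturbations by up to $\gamma^{3/5+o(1)}$. The learned density attenuates every interaction among three or more coordinates by an explicit factor, which can approach one third. Input-independent posterior variances remove the resonances.

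## 1 Introduction

A nonlinear latent variable model with independent latents cannot be identified from its likelihood [1, 2]. VAEs [3] nevertheless tend to select particular representations, a preference that has been traced to their diagonal posterior covariance [4–6]. Reizinger et al. [7] made this precise. For a fixed regular decoder with vanishing noise, the optimized ELBO converges to the log-likelihood minus the IMA contrast of Gresele et al. [8].

The contrast enters with weight one, which suggests that a nearly deterministic VAE is held at the true factors with a strength of order one. We test this in the most favorable case: Gaussian data whose covariance has distinct eigenvalues. Here the ground truth is linear and orthogonal, its ELBO is exactly tight, and linear VAEs recover it [5]. We ask what a small *nonlinear* entanglement of this solution costs.

Linear theory knows one degeneracy, namely equal eigenvalues. We find that it is the first of a dense family of *resonances*, one for each rational ratio of two eigenvalues.

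Our **contributions** are:

- an exact formula for the second variation of the ELBO, with a lower bound that is valid over all measurable encoders and decoders (§3.1);
- the curvature of the ELBO up to constant factors for every simple spectrum, and a restriction of the encoder that keeps it bounded below (§3.2);
- the first-order response of global ELBO maximizers to the data, for both the decoder and the learned density (§3.3).

## 2 Background

**Variational autoencoders.** We use the standard model on $\mathbb R^d$,
$$p_0(z)=\mathcal N(0,I),\qquad p_f(x|z)=\mathcal N(f(z),\gamma^{-2}I),\qquad q(z|x)=\mathcal N\big(\mu(x),\operatorname{diag}\sigma(x)^2\big),$$
with marginal $p_f(x)$. For a data density $p$, maximizing the expected ELBO amounts to minimizing the *deficit*
$$\Delta(f,q;p)=\mathrm{KL}\big[p(x)q(z|x)\,\|\,p_0(z)p_f(x|z)\big]=\mathbb E_p[\log p(x)-\mathrm{ELBO}(x)].$$
We put $\Delta^*(f;p)=\inf_q\Delta(f,q;p)$. This corresponds to the *self-consistent* ELBO of [7], written $\mathrm{ELBO}^*$.

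**The gap and IMA.** For a fixed invertible decoder with suitable derivative bounds, [7, Thm. 1] states that
$$\mathrm{ELBO}^*(x)=\log p_f(x)-c_{\rm IMA}(f,f^{-1}(x))+O(\gamma^{-2}),\tag{1}$$
where $c_{\rm IMA}=\sum_k\log|\partial_kf|-\log|\det J_f|$. We use (1) only to interpret our results. At a resonance, its remainder is all that holds the solution in place.

**Rational approximation.** Let $\|r\|_{\mathbb Z}$ be the distance from $r$ to the nearest integer. Dirichlet's theorem gives, for each real $N\ge1$, an integer $1\le n\le N$ with $\|nr\|_{\mathbb Z}\le1/N$. The number $r$ is *badly approximable* if $\|nr\|_{\mathbb Z}\ge c/n$ for all $n\ge1$. It is of *Roth type* if $\|nr\|_{\mathbb Z}\ge c_\epsilon n^{-1-\epsilon}$ for every $\epsilon>0$. Quadratic irrationals are badly approximable. Almost all reals, and all algebraic irrationals [9], are of Roth type.

## 3 Theory

**Assumption 1** (Gaussian ground truth, unrestricted VAE).

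1. $d\ge2$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1>\dots>\lambda_d>\gamma^{-2}$.
2. The data density is $p_\Lambda=\mathcal N(0,\Lambda)$ or a perturbation $p^{(t)}=(1+th)p_\Lambda$, where $h$ is bounded with $p_\Lambda$-mean zero and $t\ge0$ is small.
3. The maps $f$, $\mu$ and $\sigma>0$ are arbitrary measurable functions.

A rigid motion brings any nondegenerate Gaussian with simple spectrum to this form. The ground truth is $f_0(z)=(\Lambda-\gamma^{-2}I)^{1/2}z$, which has $\Delta^*(f_0;p_\Lambda)=0$. We compare decoders up to signed permutations $\Pi$, truncating outliers at the noise level:
$$D(f,\tilde f)^2=\min_\Pi\ \mathbb E_{p_0}\min\{|f(\Pi z)-\tilde f(z)|^2,\gamma^{-2}\}.$$
We write $\|\cdot\|$ for Gaussian $L^2$ norms. By dominated convergence, $D(f_0+tu,f_0)=t\|u\|+o(t)$ for $u\in L^2$.

**Definition 1** (Curvature of the ELBO).
$$\kappa(\gamma)=\liminf_{0<D(f,f_0)\to0}\ \frac{2\Delta^*(f;p_\Lambda)}{D(f,f_0)^2}.$$

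The symbol $\asymp$ means equality up to positive constant factors that do not depend on $\gamma$. Unless an arithmetic condition is imposed, these constants and the threshold $\gamma_0$ below are uniform over compact sets of simple positive spectra.

### 3.1 The second variation of the self-consistent ELBO

Let $H_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. Let $e_k$ be the unit vectors, $|\alpha|=\sum_k\alpha_k$ and $I(\alpha)=\{k:\alpha_k\ge1\}$. Expand the data perturbation $h$ and a decoder perturbation $u\in L^2(p_0;\mathbb R^d)$ as
$$h(x)=\sum_{\alpha\ne0}h_\alpha H_\alpha(\Lambda^{-1/2}x),\qquad u_k(z)=\sum_{\alpha:\,\alpha_k\ge1}u_{\alpha,k}H_{\alpha-e_k}(z),$$
and collect the coefficients in vectors $u_\alpha\in\mathbb R^{I(\alpha)}$.

Put $\tau_k^2=1/(\gamma^2\lambda_k)$ and $\rho_k^2=1-\tau_k^2$. Given $\alpha\ne0$, let $M$ have independent entries $M_k\sim\mathrm{Binomial}(\alpha_k,\tau_k^2)$, with means $\nu_k=\alpha_k\tau_k^2$. Define
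$$v(m)=\Big(\frac{\nu_k-m_k}{\rho_k\sqrt{\nu_k}}\Big)_{k\in I(\alpha)},\qquad \mathcal S=\{e_k,\,2e_k:1\le k\le d\},$$
$$K_\alpha=\gamma^2\,\mathbb E\big[v(M)v(M)^\top\mathbf 1_{M\notin\mathcal S}\big],\qquad \ell_\alpha=\gamma\sqrt{\mathbb P(M=0)}\;v(0).\tag{2}$$

**Proposition 1** (Exact block-diagonalization). *Under Assumption 1, $\kappa_0:=\inf_\alpha\lambda_{\min}(K_\alpha)$ is positive. For every $u\in L^2$, as $t\downarrow0$,*
$$\Delta^*(f_0+tu;p^{(t)})=\tfrac{t^2}2\mathcal Q_h(u)+o(t^2),\qquad \mathcal Q_h(u)=\sum_{\alpha\ne0}\big(u_\alpha^\top K_\alpha u_\alpha-2h_\alpha\,\ell_\alpha\cdot u_\alpha+h_\alpha^2\big).$$
*Moreover, $\Delta^*(f_n;p_\Lambda)\to0$ implies $D(f_n,f_0)\to0$.*

All proofs are in Appx. A. The outcome $M=m$ records a distortion of the posterior of Hermite order $m$. The outcome $m=0$ changes the likelihood. The encoder absorbs $m=e_k$ through its means and $m=2e_k$ through its variances. All other outcomes enter the gap, whose Hessian is $\Gamma_\alpha=K_\alpha-\ell_\alpha\ell_\alpha^\top\succeq0$.

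### 3.2 Curvature and resonances

**Theorem 1** (The curvature is arithmetic). *Under Assumption 1, for $\gamma\ge\gamma_0$,*
$$\kappa(\gamma)=\kappa_0\asymp\min_{j<k}\ \min_{n\ge1}\left(\frac{\|n\lambda_j/\lambda_k\|_{\mathbb Z}^2}{n}+\frac{n^2}{\gamma^2}\right).\tag{3}$$
*In particular, $c\gamma^{-2}\le\kappa\le C\gamma^{-1}$ for every spectrum. For fixed $\Lambda$ and $\gamma\to\infty$:*

1. *if some ratio $\lambda_j/\lambda_k$, $j<k$, is rational, then $\kappa\asymp\gamma^{-2}$, and otherwise $\gamma^2\kappa\to\infty$;*
2. *if all these ratios are badly approximable, then $\kappa\asymp\gamma^{-6/5}$;*
3. *if all are of Roth type, which holds for almost every $\Lambda$, then $\kappa=\gamma^{-6/5+o(1)}$.*

**Two constraints become one at a resonance.** Put $\zeta_k=\sqrt{\alpha_k/\lambda_k}$. For fixed $\alpha$, outcomes with $|m|\ge3$ contribute $O(\gamma^{-2})$ to (2). Hence, as $\gamma\to\infty$,
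$$\ell_\alpha\to\zeta,\qquad a^\top\Gamma_\alpha a\to\sum_{j<k}(a_j\zeta_k+a_k\zeta_j)^2,\tag{4}$$
with indices in $I(\alpha)$. The second limit is the Hessian of the expected IMA contrast, in agreement with (1).

Call $\alpha$ a *pair* if $I(\alpha)=\{j,k\}$, and define its *detuning* by $\omega_\alpha=|\zeta_j-\zeta_k|$. The likelihood penalizes $a_j\zeta_j+a_k\zeta_k$, while the contrast penalizes $a_j\zeta_k+a_k\zeta_j$. Together they give the eigenvalues $(\zeta_j\pm\zeta_k)^2$.

The pair is *resonant* if $\omega_\alpha=0$, that is, if $\lambda_j/\lambda_k=\alpha_j/\alpha_k$. The two penalties then coincide, and neither sees $a=(1,-1)$. This direction entangles the latents, since $u_j=H_{\alpha-e_j}$ depends on $z_k$. It is resisted only by the non-Gaussianity of the posterior, at a cost of order $|\alpha|^2/\gamma^2$.

**Corollary 1** (Resonances by degree). *Fix $\Lambda$ and $s\ge1$. The infimum of $\mathcal Q_0(u)/\|u\|^2$ over polynomials $u$ of degree at most $s$ stays bounded away from zero as $\gamma\to\infty$ if and only if no ratio $\lambda_j/\lambda_k$, $j<k$, equals a fraction $n'/n$ with $n+n'\le s+1$.*

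For $s=1$ this is the distinct-eigenvalue condition of linear VAEs. Quadratic decoders add the ratio $2{:}1$, cubic ones $3{:}1$, and quartic ones $4{:}1$ and $3{:}2$.

**Corollary 2** (Shared variances remove the resonances). *If $\sigma$ is learned but may not depend on $x$, the corresponding curvature is at least $c>0$ for all $\gamma\ge\gamma_0$.*

### 3.3 Response to perturbations of the data

A flat optimum may move a long way when the data change. Define an operator $R$ and numbers $\pi_\alpha\in[0,1]$ by
$$(Rh)_\alpha=h_\alpha K_\alpha^{-1}\ell_\alpha,\qquad \pi_\alpha=\ell_\alpha^\top K_\alpha^{-1}\ell_\alpha .$$

**Theorem 2** (Linear response of global maximizers). *Under Assumption 1, fix $\gamma$ and $h$. Let $(f_t,q_t)$ come within $o(t^2)$ of the infimum of $\Delta(f,q;p^{(t)})$ over all $f$ and $q$. Then, as $t\downarrow0$,*
$$D(f_t,\,f_0+tRh)=o(t),$$
$$p_{f_t}=\Big(1+t\sum_\alpha\pi_\alpha h_\alpha H_\alpha(\Lambda^{-1/2}x)\Big)p_\Lambda+o(t)\quad\text{in }L^1(dx).$$
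*The optimal deficit is $\frac{t^2}2\sum_\alpha(1-\pi_\alpha)h_\alpha^2+o(t^2)$.*

Thus the $L^2$ operator norm $\|R\|$ is the condition number of the learned decoder, and $\pi_\alpha$ is the fraction of the interaction $H_\alpha$ that the VAE learns.

**Theorem 3** (Amplification and attenuation). *Under Assumption 1:*

1. *For $\gamma\ge\gamma_0$ and every spectrum, $c\gamma^{1/3}\le\|R\|\le C\gamma$. If all ratios are badly approximable, $\|R\|\asymp\gamma^{3/5}$. If all are of Roth type, $\|R\|=\gamma^{3/5+o(1)}$.*
2. *Fix $\alpha$ and put $w_k=\zeta_k^2/|\zeta|^2$. If some $w_k=\frac12$, then $\pi_\alpha\to\frac12$ as $\gamma\to\infty$. Otherwise*
$$\pi_\alpha\to\frac{T}{2T+1},\qquad T=\sum_k\frac{w_k}{1-2w_k}.\tag{5}$$
*The limit equals $1$ exactly when $|I(\alpha)|=1$ or $\alpha$ is a nonresonant pair. It always exceeds $\frac13$. It is at most $1/(3-2\max_kw_k)$ when $\max_kw_k<\frac12$.*

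**Implications for disentanglement.** The two parts of Theorem 3 have a common cause. A nonresonant interaction between two coordinates can be fitted with an orthogonal Jacobian to first order. The VAE therefore fits it, even if this takes a large deformation of the latents. An interaction among three or more coordinates cannot be fitted in this way, so the VAE gives up likelihood to reduce the gap.

## 4 Worked examples

**The 2:1 resonance.** Let $\Lambda=\operatorname{diag}(2,1)$ and $\alpha=(2,1)$. The flat direction of (4) is the latent deformation
$$(z_1,z_2)\mapsto(z_1,z_2)+t\,(z_1z_2,\ 1-z_1^2).$$
At finite $\gamma$, take $a=(\rho_1,-\rho_2)$ in (2). Only $m=(2,1)$ contributes, and the Rayleigh quotient gives
$$\kappa\le\frac1{8\gamma^2-6}.$$
At $\gamma^2=10^5$, a value used in [7], this is about $1.25\cdot10^{-6}$. The limiting curvature among affine decoders is $(1-2^{-1/2})^2\approx0.086$.

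**Near resonance.** Let $\Lambda=\operatorname{diag}(2+C_1/\gamma,\,1)$, with $C_1$ a large constant. The same $\alpha$ has $\omega_\alpha\asymp C_1/\gamma$, and Lemma 5(c) below gives $\|R\|\ge c\gamma$. A cubic interaction thus attains the order of the upper bound in Theorem 3.

**Higher interactions.** Let $\alpha$ consist of $s\ge3$ ones and otherwise zeros. As the corresponding eigenvalues approach one another, (5) tends to $s/(3s-2)$. The VAE then learns $3/7$ of a three-way interaction and $2/5$ of a four-way interaction. The fraction tends to $1/3$ as $s$ grows.

## 5 Limitations

**The order of limits.** The perturbation tends to zero first, at fixed $\gamma$. We do not quantify how small it must be. Our results therefore do not describe the optimal VAE for a fixed non-Gaussian density as $\gamma\to\infty$, which is the order of limits in [10].

**High degrees.** The exponents $6/5$ and $3/5$ come from Hermite polynomials of degree about $\gamma^{2/5}$, whose $L^2$ mass lies mostly in the tails. A finite network trained on a finite sample need not reach these directions. Low-order resonances such as $2{:}1$ require only a fixed degree.

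**The model.** We treat a Gaussian ground truth, equal latent and observed dimensions, and a precision that is not trained. The results concern the population objective, and we report no experiments.

## 6 Discussion

**Extensions to related work.** Lucas et al. [5] identify the principal axes with linear VAEs. Affine perturbations occupy only the blocks $|\alpha|\le2$, and their encoder has shared variances. By Corollaries 1 and 2, either restriction hides the resonances. The nonlinear analyses [4, 6, 7] identify the regularizer but not the curvature of the full objective. Li [11] studies the Hessian of nonlinear VAEs in collapsed latent directions, whereas all our latents are active. We know of no earlier determination of the curvature over all nonlinear decoders, or of its dependence on eigenvalue ratios.

**On identifiability of IMA.** Buchholz et al. [12] linearize the orthogonality and measure-preservation constraints, as (4) does. They prove local identifiability for deformations that vanish near the boundary of the latent domain. Our polynomial deformations do not vanish there, so the results are compatible. Further identifiability results under additional conditions appear in [13, 14], and stability near isometries is studied in [15]. In our setting the optimum is unique up to symmetry, and the question is its conditioning. The small divisors $\omega_\alpha$ resemble those in the Dirichlet problem for the vibrating string [16].

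**Sensitivity and density estimation.** Zietlow et al. [17] showed experimentally that mild changes to a data set can destroy disentanglement. Theorem 3 gives a sharp first-order amplification rate in a solvable model. Sorrenson et al. [18] discuss geometric obstructions to representing data with diagonal posteriors. Formula (5) measures what the diagonal restriction costs near a Gaussian.

**Conclusion.** On Gaussian data the gap selects the true factors, but with a strength that vanishes in the deterministic limit. The rate is set by how well fractions approximate the eigenvalue ratios. The loss of strength comes from input-dependent posterior variances and disappears when they are shared.

# Appendix

## A Main theoretical results

### A.1 Proof of Proposition 1

We bound the deficit from above along straight lines, show that a small deficit forces closeness to $f_0$, and then prove a matching lower bound for arbitrary sequences. In this subsection $\gamma$ and $h$ are fixed, and constants may depend on them.

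**Coordinates.** Expectations refer to the joint law $p_0(z)p_{f_0}(x|z)$. Put
$$y=\Lambda^{-1/2}x,\qquad \xi=\gamma(x-f_0(z)),\qquad \eta_k=(z_k-\rho_ky_k)/\tau_k.$$
Both $(z,\xi)$ and $(y,\eta)$ are standard Gaussian in $\mathbb R^{2d}$, and
$$z_k=\rho_ky_k+\tau_k\eta_k,\qquad \xi_k=\tau_ky_k-\rho_k\eta_k.\tag{6}$$
Describe a decoder by $g(z)=\gamma(f-f_0)(z)$. Describe an encoder by $\vartheta(y)=(\vartheta',\vartheta'')\in\mathbb R^{2d}$, where $\mu_k=\rho_ky_k+\tau_k\vartheta'_k$ and $\sigma_k=\tau_k\exp\vartheta''_k$.

Relative to the reference law, the two joint laws in $\Delta$ have densities
$$G_f=\exp\big(g\cdot\xi-\tfrac12|g|^2\big),$$
$$G_q=(1+th)\prod_k\exp\Big(-\vartheta''_k+\tfrac12\eta_k^2-\tfrac12e^{-2\vartheta''_k}(\eta_k-\vartheta'_k)^2\Big).$$
Therefore
$$\Delta=\mathbb E\,\Phi,\qquad \Phi=G_q\log(G_q/G_f)-G_q+G_f\ \ge\ \big(\sqrt{G_q}-\sqrt{G_f}\big)^2.$$
The encoder scores $S_\vartheta=\sum_k[\vartheta'_k\eta_k+\vartheta''_k(\eta_k^2-1)]$, $\vartheta\in L^2$, form a closed subspace $\mathcal E$. Lemma 4 shows that $\kappa_0>0$ and that
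$$\mathcal Q_h(u)=\operatorname{dist}(h-\gamma u\cdot\xi,\ \mathcal E)^2.\tag{7}$$

**Lemma 1** (Upper bound). *For $u\in L^2$, $\Delta^*(f_0+tu;p^{(t)})\le\frac{t^2}2\mathcal Q_h(u)+o(t^2)$.*

*Proof.* Use the encoder $t\vartheta$, with $\vartheta$ bounded and compactly supported. Then
$$\Delta=\mathbb E[G_q\log G_q]-t\gamma\,\mathbb E[(G_q-1)\,u\cdot\xi]+\tfrac12t^2\gamma^2\,\mathbb E[G_q|u|^2].$$
For small $t$ we have $|\partial_tG_q|\le Ce^{|\eta|^2/8}$, so $(G_q-1)/t\to h+S_\vartheta$ pointwise and in $L^2$. Since $0\le s\log s-s+1\le(s-1)^2$, the first term is $\frac{t^2}2\|h+S_\vartheta\|^2+o(t^2)$.

On the support of $\vartheta$, the encoder means are bounded and its variances lie in a compact subset of $(0,1)$. Hence $q(z|x)/p_0(z)$ is bounded there. Elsewhere $q$ is the exact posterior. Thus $\mathbb E[G_q|z]$ is uniformly bounded and tends to $1$ in probability, which gives $\mathbb E[G_q|u|^2]\to\|u\|^2$.

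Altogether, $\Delta=\frac{t^2}2\|h+S_\vartheta-\gamma u\cdot\xi\|^2+o(t^2)$. These scores are dense in $\mathcal E$, so (7) concludes the proof. ∎

**Lemma 2** (Compactness). *Let $t_n\to0$ and $\Delta_n=\Delta(f_n,q_n;p^{(t_n)})\to0$. After relabeling the latents of each model by a signed permutation, $g_n\to0$ and $\vartheta_n\to0$ in probability.*

*Proof.* Let $P_n=p_0(z)p_{f_n}(x|z)$ and $Q_n=p^{(t_n)}(x)q_n(z|x)$. Pinsker's inequality gives $\|P_n-Q_n\|_{L^1}\to0$. The $z$-marginals of $P_n$ and the $x$-marginals of $Q_n$ are tight, so both sequences are tight. In particular $\mu_n$ and $\sigma_n$ are bounded in probability.

The densities $P_n$ are bounded by a constant $C$, so $Q_n(\{Q_n>2C\})\le2\|P_n-Q_n\|_{L^1}\to0$. Under $Q_n$, the vector $(z-\mu_n)/\sigma_n$ is standard Gaussian. The formula for the density $Q_n$ then shows that $1/\prod_k\sigma_{n,k}$ is bounded in probability. Hence so is $\log\sigma_n$.

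It follows that $Q_n$ is $L^1$-equicontinuous under translations of $z$. The sequence $P_n$ is $L^1$-equicontinuous under translations of $x$, because its noise is fixed. By the Kolmogorov–Riesz theorem, every subsequence has a further subsequence along which $P_n$ and $Q_n$ converge in $L^1$ to a common limit. We may also assume that almost all slices converge.

An $L^1$ limit of Gaussian densities is Gaussian, and the parameters converge. Thus $(f_n,\mu_n,\sigma_n)\to(f,\mu,\sigma)$ almost everywhere, and $p_0(z)p_f(x|z)=p_\Lambda(x)q(z|x)$.

We identify the limit by the classical argument for Gaussian conditionals [19]. For almost every $x$, the function $z\mapsto x\cdot f(z)-\frac12|f(z)|^2$ agrees almost everywhere with a polynomial of degree at most two without mixed terms. Using $d+1$ affinely independent values of $x$, the same holds for each component of $f$ and for $|f|^2$. The quartic part of $|f|^2$ is a sum of squares and must vanish. So $f(z)=Wz+x_0$, with $W^\top W$ diagonal.

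The $x$-marginal gives $x_0=0$ and $WW^\top=\Lambda-\gamma^{-2}I$. The orthogonal columns of $W$ are eigenvectors of this matrix, with their squared lengths as eigenvalues. The spectrum is simple, so $f=f_0\circ\Pi$, and $q$ is its exact posterior. As the subsequence was arbitrary, the lemma follows. ∎

A Taylor expansion alone gives no lower bound, because the encoder and the decoder could make large, matching changes on small sets. We exclude this with Nelson's hypercontractive inequality [20]. For our variables $y,z$ and $\rho=\max_k\rho_k<1$, it states that for nonnegative $\varphi,\psi$,
$$\mathbb E[\varphi(y)\psi(z)]\le\|\varphi\|_{L^{1+\rho}}\|\psi\|_{L^{1+\rho}}.\tag{8}$$

**Lemma 3** (Uniform lower bound). *In the setting of Lemma 2, after relabeling, there are latent sets $B_n$ of probability $o\big((\Delta_n+t_n^2)^{1/2}\big)$ such that $u_n=(f_n-f_0)\mathbf 1_{B_n^c}$ satisfies $\gamma|u_n|\le1$ and*
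$$\Delta_n\ge\tfrac12\mathcal Q_{t_nh}(u_n)+c_*\,\mathbb E\big[\min(|g_n|^2,1);B_n\big]-o(\Delta_n+t_n^2).$$
*Here $c_*>0$ is an absolute constant.*

*Proof.* Drop the index $n$, and put
$$\varphi(y)=\min(1,t^2+|\vartheta|^2),\qquad\psi(z)=\min(1,|g|^2),\qquad\varepsilon=\mathbb E\varphi+\mathbb E\psi.$$
Then $t^2\le\varepsilon\to0$ by Lemma 2. We may assume $\varepsilon>0$. Let $L=\log(1/\varepsilon)$ and
$$A=\{|\vartheta|>L^{-2}\},\qquad B=\{|g|>L^{-2}\},\qquad\Omega_0=\{|\xi|^2+|\eta|^2\le C_0L\}.$$
Choose the constant $C_0$ so that $\mathbb E[(1+|\xi|+|\eta|)^4;\Omega_0^c]\le\varepsilon^2$ for small $\varepsilon$. By the definitions and (8),
$$\mathbf 1_A\le L^4\varphi,\qquad\mathbf 1_B\le L^4\psi,\qquad\mathbb E[\varphi\psi]\le\varepsilon^{2/(1+\rho)}.\tag{9}$$
The last exponent exceeds $1$, which will absorb all powers of $L$.

*Small deviations.* Put $X=th+S_\vartheta\mathbf 1_{A^c}$ and $Y=(g\cdot\xi)\mathbf 1_{B^c}=\gamma u\cdot\xi$. Both have squared norm $O(\varepsilon)$. On $\Omega=\Omega_0\setminus(A\cup B)$,
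$$\log G_q=X+O(L\varphi),\qquad\log G_f=Y+O(\psi).$$
Both logarithms are $O(1/L)$ there, so $\Phi=(\frac12+o(1))(\log G_q-\log G_f)^2$ uniformly on $\Omega$. Since $\varphi,\psi\le2L^{-4}$ on $\Omega$, the error terms have squared norm $o(\varepsilon)$.

On $\Omega_0$ we have $X^2\le CL^2\varphi$ and $Y^2\le CL\psi$. Also $X=th$ on $A$ and $Y=0$ on $B$. Hence (9) gives
$$\mathbb E[X^2+Y^2;\Omega^c]\le C\varepsilon^2+Ct^2\,\mathbb P(A)+CL^6\,\mathbb E[\varphi\psi]=o(\varepsilon).$$
Consequently,
$$\mathbb E[\Phi;\Omega]=\tfrac12\|X-Y\|^2+o(\varepsilon).\tag{10}$$

*Large deviations.* Put $U=(1-\sqrt{G_f})_+$ and $V=(1-\sqrt{G_q})_+$. They lie in $[0,1]$, and $\Phi\ge(U-V)^2$.

For any likelihood ratio $G$, the mean of $(1-\sqrt G)_+$ is at least half the total variation distance. The total variation distance between $\mathcal N(s,e^{2s'})$ and $\mathcal N(0,1)$ is at least an absolute constant times $\min(1,|s|+|s'|)$. Thus $\mathbb E[U^2|z]\ge c_*\psi$. The factor $1+th$ changes $V$ by $O(t)=o(L^{-2})$, so likewise $\mathbb E[V^2|y]\ge c\varphi$ on $A$.

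On $\Omega_0$ we have $U^2\le CL\psi$ and $V^2\le CL^2\varphi$. By Cauchy–Schwarz and (9),
$$\mathbb E[UV;A]\le\big(\mathbb P(A)\,\mathbb E[U^2;A]\big)^{1/2}\le\Big(L^4\varepsilon\,\big(\varepsilon^2+CL^5\varepsilon^{2/(1+\rho)}\big)\Big)^{1/2}=o(\varepsilon).$$
In the same way, $\mathbb E[UV;B]=o(\varepsilon)$. Integrating $(U-V)^2$ over $A\cup B$ and adding (10) yields
$$\Delta\ge\tfrac12\|X-Y\|^2+c_*\mathbb E[\psi;B]+c\,\mathbb E[\varphi;A]-o(\varepsilon).\tag{11}$$

*Absorbing the error.* We have $X-th\in\mathcal E$, and (7) gives $\operatorname{dist}(Y,\mathcal E)\ge\sqrt{\kappa_0}\,\|Y\|/\gamma$. So $\|Y\|$, and then $\|X-th\|$, are at most $C(\|X-Y\|+t)$. On the other hand,
$$\varepsilon\le t^2+\|X-th\|^2+\|Y\|^2+\mathbb E[\varphi;A]+\mathbb E[\psi;B].$$
With (11) this gives $\varepsilon=O(\Delta+t^2)$. Finally, $\|X-Y\|^2\ge\mathcal Q_{th}(u)$ by (7), and $\mathbb P(B)\le L^4\varepsilon=o(\sqrt\varepsilon)$. ∎

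*Proof of Proposition 1.* Lemma 1 is the upper bound. For the lower bound, apply Lemma 3 to $f_n=f_0+t_nu$, with encoders within $o(t_n^2)$ of optimal. Then $\Delta_n=O(t_n^2)$, and the relabeling is eventually trivial. Since $\mathbb P(B_n)\to0$, we have $u_n/t_n\to u$ in $L^2$, and $\mathcal Q_h$ is continuous by (7). The last assertion follows from Lemma 2. ∎

### A.2 Proof of Theorem 1 and its corollaries

Lemma 1 gives $\kappa\le\kappa_0$. Conversely, consider a sequence in Definition 1 along which the quotient is bounded. Choose encoders within $o(D(f_n,f_0)^2)$ of optimal. Lemma 3 with $t_n=0$ gives
$$(2+o(1))\Delta_n\ge\kappa_0\|u_n\|^2+2c_*\mathbb E[\min(|g_n|^2,1);B_n]\ge\min(\kappa_0,2c_*\gamma^2)\,D(f_n,f_0)^2.\tag{12}$$
So $\kappa=\kappa_0$ whenever $\kappa_0\le2c_*\gamma^2$.

For a pair supported on $j<k$, put $r=\lambda_j/\lambda_k>1$ and $n=\alpha_k$. Then
$$\omega_\alpha^2\asymp(\alpha_j-nr)^2/|\alpha|.\tag{13}$$
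This is at least $c\|nr\|_{\mathbb Z}^2/n$. Indeed, either $|\alpha_j-nr|\le n$ and $|\alpha|\asymp n$, or the right side of (13) is bounded below by a constant. The bound is attained up to constants when $\alpha_j$ is the integer nearest to $nr$. Hence the minimum of $\omega_\alpha^2+|\alpha|^2/\gamma^2$ over pairs is comparable to the right side of (3).

Dirichlet's theorem with $N=\sqrt\gamma$ bounds that right side by $2/\gamma$, and it is clearly at least $\gamma^{-2}$. Lemma 5(a,b) now shows that $\kappa_0$ is comparable to it. In particular $\kappa=\kappa_0$ for large $\gamma$.

If $r$ is rational, take $n$ to be its denominator. If all ratios are irrational, each term of (3) multiplied by $\gamma^2$ tends to infinity and is at least $n^2$. This proves item 1.

For badly approximable ratios, each term is at least $cn^{-3}+n^2\gamma^{-2}\ge c\gamma^{-6/5}$. Conversely, apply Dirichlet's theorem with $N=\gamma^{2/5}$. The resulting $n$ satisfies $c/n\le1/N$, so $n\asymp N$ and its term is $O(\gamma^{-6/5})$. For ratios of Roth type, the same two arguments lose a factor $\gamma^{o(1)}$. ∎

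*Proof of Corollary 1.* Polynomials of degree at most $s$ occupy exactly the finitely many blocks $|\alpha|\le s+1$. Apply Lemma 5(a,b). ∎

*Proof of Corollary 2.* Now $\vartheta''$ is constant, and the scores form a smaller space $\mathcal E'$. In Lemma 4, the outcome $2e_k$ is then absorbed only when $\alpha=2e_k$. By Lemma 5(d), the resulting blocks are at least $cI$.

In the proof of Lemma 3, the squared distance from $X-th$ to $\mathcal E'$ is at most $2|\vartheta''|^2\mathbb P(A)=o(\varepsilon)$. Thus $\|X-Y\|^2\ge c\|u\|^2-o(\varepsilon)$ when $t=0$, and (12) holds with $c$ in place of $\kappa_0$. ∎

### A.3 Proof of Theorem 2

Since $K_\alpha\succeq\ell_\alpha\ell_\alpha^\top$, we have $\pi_\alpha\le1$ and $|K_\alpha^{-1}\ell_\alpha|^2\le\pi_\alpha/\lambda_{\min}(K_\alpha)$. Hence
$$\|R\|=\sup_\alpha|K_\alpha^{-1}\ell_\alpha|\le\kappa_0^{-1/2}.\tag{14}$$
Completing the square gives
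$$\mathcal Q_{th}(u)=t^2\sum_\alpha(1-\pi_\alpha)h_\alpha^2+\mathcal Q_0(u-tRh).$$
Lemma 1 with $u=Rh$ bounds the optimal deficit above by the claimed value. Along any sequence $t_n\downarrow0$, Lemma 3 gives the matching lower bound and forces
$$\|u_n-t_nRh\|=o(t_n),\qquad\mathbb E[\min(|g_n|^2,1);B_n]=o(t_n^2).$$
This proves the statement about $D$. For the density, Taylor expansion outside $B_n$ gives
$$\mathbb E\,|G_{f_n}-1-\gamma u_n\cdot\xi|\le C\|u_n\|^2+2\,\mathbb P(B_n)=o(t_n).$$
Replace $u_n$ by $t_nRh$ and condition on $y$. We have $\mathbb E[G_f|y]=p_f/p_\Lambda$. Formula (15) below, with $m=0$, gives $\mathbb E[\gamma(Rh)\cdot\xi\,|\,y]=\sum_\alpha\pi_\alpha h_\alpha H_\alpha(y)$. ∎

### A.4 Proof of Theorem 3

**Amplification.** The upper bounds follow from (14) and Theorem 1. For the lower bounds we use (13) and Lemma 5(c), with $c_1$ a small constant.

- For any spectrum, take $\alpha_k=n=\lceil c_1\gamma^{2/3}\rceil$ and $\alpha_j=\lceil nr\rceil+1$. Then $\omega_\alpha\asymp n^{-1/2}$, and $|\alpha|/(\gamma\omega_\alpha)\asymp c_1^{3/2}$ is small. Hence $\|R\|\ge c\gamma^{1/3}$.
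- For badly approximable $r$, take Dirichlet's approximation $\alpha_j/\alpha_k$ with $N=c_1\gamma^{2/5}$. Then $|\alpha|\asymp N$, $\omega_\alpha\asymp N^{-3/2}$ and $|\alpha|/(\gamma\omega_\alpha)\asymp c_1^{5/2}$. Hence $\|R\|\ge c\gamma^{3/5}$.
- For $r$ of Roth type, take $N=\gamma^{2/5-\epsilon}$. Then $\omega_\alpha=N^{-3/2+o(1)}$ and $|\alpha|/(\gamma\omega_\alpha)\to0$. Let $\epsilon\downarrow0$.

**Attenuation.** We have $1-\pi_\alpha=\min_aJ(a)$, where
$$J(a)=(1-\ell_\alpha\cdot a)^2+a^\top\Gamma_\alpha a,$$
and the minimizer is $K_\alpha^{-1}\ell_\alpha$. By (4), $J$ converges to a quadratic $J_\infty$. Unless $\alpha$ is a resonant pair, Lemma 5(a) shows that the limit of $K_\alpha$ is positive definite, so the minima converge.

For a resonant pair, $\nu_j=\nu_k$. The outcome $m=e_j+e_k$ alone then gives
$$a^\top\Gamma_\alpha a\ge(\ell_\alpha\cdot a)^2\,\frac{(1-\nu_j)^2}{\rho_j^2\rho_k^2}.$$
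Hence $\liminf\min J\ge\frac12=\min J_\infty$, and pointwise convergence gives the reverse inequality.

In all cases, therefore, $\pi_\alpha\to1/(1+s_*)$, where $s_*$ is the minimum of the limiting gap form subject to $\zeta\cdot a=1$. We may rescale to $|\zeta|=1$. Then
$$\sum_{j<k}(a_j\zeta_k+a_k\zeta_j)^2=(\zeta\cdot a)^2+\sum_k(1-2w_k)a_k^2.$$
This form is nonnegative, so a constrained minimizer exists. It satisfies $(1-2w_k)a_k=\beta\zeta_k$ for a multiplier $\beta$, and $s_*=1+\beta$. If some $w_k=\frac12$, then $\beta=0$. Otherwise $\beta T=1$, which gives (5).

For a single index or a nonresonant pair, $T=-1$ and the limit is $1$. For three or more indices the gap form is positive definite, since $a_j/\zeta_j+a_k/\zeta_k=0$ for all $j\neq k$ forces $a=0$. So $s_*>0$. The choice $a=\zeta$ gives $s_*\le2-2\sum_kw_k^2<2$. Finally, if $\max_kw_k<\frac12$, then $0<T\le1/(1-2\max_kw_k)$. ∎

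## B Auxiliary results

### B.1 Hermite expansion of the scores

**Lemma 4.** *Identity (7) holds, and $\kappa_0>0$.*

*Proof.* We use the classical rotation formula for Hermite polynomials. In one coordinate, (6) gives
$$e^{sz+s'\xi-(s^2+s'^2)/2}=e^{\tilde sy+\tilde s'\eta-(\tilde s^2+\tilde s'^2)/2},\qquad\tilde s=\rho s+\tau s',\quad\tilde s'=\tau s-\rho s'.$$
Compare the coefficients of $s^n$ and of $s^{n-1}s'$. With $P_m=\binom nm\rho^{2(n-m)}\tau^{2m}$, this yields
$$H_n(z)=\sum_m\sqrt{P_m}\,H_{n-m}(y)H_m(\eta),$$
$$H_{n-1}(z)\,\xi=\sum_m\sqrt{P_m}\,\frac{n\tau^2-m}{\rho\tau\sqrt n}\,H_{n-m}(y)H_m(\eta).$$
Multiplying over coordinates, we obtain for $0\le m\le\alpha$
$$\big\langle\gamma u\cdot\xi,\ H_{\alpha-m}(y)H_m(\eta)\big\rangle=\gamma\sqrt{\mathbb P(M=m)}\;v(m)\cdot u_\alpha.\tag{15}$$
These Hermite products, together with the constant, form an orthonormal basis. The space $\mathcal E$ is spanned by those with $m\in\mathcal S$, and $h$ involves only $m=0$. Parseval's identity gives (7).

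For $a\in\mathbb R^{I(\alpha)}$ put
$$b_k=\frac{a_k}{\rho_k\sqrt{\nu_k}},\qquad Z(m)=v(m)\cdot a=b\cdot\nu-b\cdot m.\tag{16}$$
If $a^\top K_\alpha a=0$, then $b\cdot\nu=0$ and $b\cdot m=0$ for all $m\le\alpha$ outside $\mathcal S$. This forces $b=0$ in each case:

- for one index, use $b\cdot\nu=0$;
- for three or more indices, use the vectors $e_j+e_k$;
- for a pair with $\alpha_j\ge2$, use $e_j+e_k$ and $2e_j+e_k$;
- for $\alpha=e_j+e_k$, use $b_j+b_k=0=b\cdot\nu$ and $\tau_j\ne\tau_k$.

Thus every block is positive definite. Moreover, $\mathbb E[v(M)v(M)^\top]=I$. At fixed $\gamma$, the quantity $\mathbb E[|v(M)|^2;M\in\mathcal S]$ is at most a polynomial in $|\alpha|$ times $(\max_k\rho_k)^{2|\alpha|}$. So $K_\alpha\succeq\frac12\gamma^2I$ for all but finitely many $\alpha$. ∎

### B.2 Bounds on the blocks

**Lemma 5.** *Let $\gamma^2\lambda_d\ge2$. The following hold with constants that are independent of $\alpha$ and $\gamma$, and uniform over compact sets of simple positive spectra.*

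*(a) For pairs, $\lambda_{\min}(K_\alpha)\ge c\min(1,\ \omega_\alpha^2+|\alpha|^2/\gamma^2)$. For all other $\alpha$, $\lambda_{\min}(K_\alpha)\ge c$.*

*(b) For pairs, $\lambda_{\min}(K_\alpha)\le C(\omega_\alpha^2+|\alpha|^2/\gamma^2)$.*

*(c) There is $\chi_0>0$ such that every pair with $\chi:=|\alpha|/(\gamma\omega_\alpha)\le\chi_0$ has $|K_\alpha^{-1}\ell_\alpha|\ge c/\omega_\alpha$.*

*(d) If the outcomes $2e_k$ are removed from $\mathcal S$ for pairs, then $\lambda_{\min}(K_\alpha)\ge c$ for all $\alpha$.*

*Proof.* Use the notation (16), and put $F=\gamma^{-2}a^\top K_\alpha a=\mathbb E[Z(M)^2;M\notin\mathcal S]$. Since $\rho_k^2\ge\frac12$,
$$|a|^2\asymp\sum_k\nu_kb_k^2,\qquad|\nu|:=\sum_k\nu_k\asymp\frac{|\alpha|}{\gamma^2},\qquad\nu_k\ge\frac c{\gamma^2}\quad(k\in I(\alpha)).$$
For a pair, $\delta=\nu_j-\nu_k$ satisfies $\delta^2\asymp|\nu|\,\omega_\alpha^2/\gamma^2$.

(a) We have $\mathbb P(M=m)\le e^{-|\nu|}\prod_k(2\nu_k)^{m_k}$, and hence
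$$\mathbb E[|v(M)|^2;M\in\mathcal S]\le C(1+|\nu|)^3e^{-|\nu|}.$$
So $K_\alpha\succeq\frac12\gamma^2I$ once $|\nu|$ exceeds a constant.

Below that constant, $\mathbb P(M=m)\asymp\nu^m:=\prod_k\nu_k^{m_k}$ for all $m\le\alpha$ with $|m|\le3$. As $b\cdot m=Z(0)-Z(m)$, it follows that
$$(b\cdot\nu)^2\le CF,\qquad\nu^m(b\cdot m)^2\le CF\quad(m\le\alpha,\ |m|\le3,\ m\notin\mathcal S).\tag{17}$$
Let $\nu_j$ be the largest entry of $\nu$. Taking $m=e_j+e_i$ in (17) gives
$$|a|^2\le C\nu_jb_j^2+C\gamma^2F,$$
so it suffices to bound $\nu_jb_j^2$. The identity $b\cdot\nu=(\nu_j-\sum_{i\ne j}\nu_i)b_j+\sum_{i\ne j}\nu_i(b_i+b_j)$ and (17) also give
$$\Big(\nu_j-\sum_{i\ne j}\nu_i\Big)^2b_j^2\le CF.\tag{18}$$
If all other $\nu_i$ are at most $\nu_j/(2d)$, then (18) yields $\nu_jb_j^2\le C\gamma^2F$. Otherwise some $k\ne j$ has $\nu_k\asymp\nu_j$, and there are two cases.

*There is a third index $l\in I(\alpha)$.* Write $2b_j=(b_j+b_k)+(b_j+b_l)-(b_k+b_l)$. The three corresponding weights in (17) are at least $c\nu_j/\gamma^2$. Again $\nu_jb_j^2\le C\gamma^2F$.

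*The index $\alpha$ is a pair.* Then (18) gives $\omega_\alpha^2\,\nu_jb_j^2\le C\gamma^2F$. If $|\alpha|=2$, then $\omega_\alpha\ge c$ because the spectrum is simple. Otherwise $\alpha_i\ge2$ for some $i\in\{j,k\}$. Applying (17) to $e_j+e_k$ and $e_j+e_k+e_i$ gives $\nu_j^3b_j^2\le CF$, that is, $(|\alpha|^2/\gamma^2)\,\nu_jb_j^2\le C\gamma^2F$. This proves (a).

(d) Removing outcomes from $\mathcal S$ only increases the blocks, so just the last situation needs attention. There we may now use $m=2e_i$ in (17). Together with $m=e_j+e_k$ it gives $\nu_j^2b_j^2\le CF$, and so $\nu_jb_j^2\le C\gamma^2F$.

(b) Take $(b_j,b_k)=(1,-1)$, so that $|a|^2\asymp|\nu|$ and $Z(0)=Z(e_j+e_k)=\delta$. Every other outcome outside $\mathcal S$ has $|m|\ge3$ and
$$Z(m)^2\le2\delta^2+3|m|(|m|-1)(|m|-2).$$
The third factorial moment of $\sum_kM_k$ is at most $|\nu|^3$. Therefore
$$(\ell_\alpha\cdot a)^2=\gamma^2\,\mathbb P(M=0)\,\delta^2,\qquad a^\top\Gamma_\alpha a\le\gamma^2\big(2\delta^2\,\mathbb P(M\ne0)+3|\nu|^3\big).\tag{19}$$
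Adding these and dividing by $|a|^2$ proves (b).

(c) Since $\omega_\alpha^2\le C|\alpha|$, we have $\mathbb P(M\ne0)\le|\nu|\le C\chi^2$. Rescale the vector from (b) so that $\ell_\alpha\cdot a=1$. By (19), the function $J$ of §A.4 satisfies
$$\min J\le C\big(|\nu|+|\nu|^3/\delta^2\big)\le C\chi^2.$$
Now let $a=K_\alpha^{-1}\ell_\alpha$ be its minimizer, with $b$ and $Z$ as in (16), and assume $\nu_k\le\nu_j$. The first term of $J$ gives $\gamma Z(0)=1+O(\chi)$. The outcome $e_j+e_k$ gives
$$\gamma\sqrt{\nu_j\nu_k}\,\big|Z(0)-b_j-b_k\big|\le C\chi,$$
and hence $\gamma\nu_k|b_j+b_k|\le C\chi$. Since $Z(0)=\delta b_j+\nu_k(b_j+b_k)$, we obtain $\gamma\delta b_j\ge\frac12$ when $\chi_0$ is small. Thus
$$|a|^2\ge c\,\nu_jb_j^2\ge\frac{c\,|\nu|}{\gamma^2\delta^2}\ge\frac c{\omega_\alpha^2}.\qquad∎$$
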